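# Exact Synthesis of Dissipative Neural Network Controllers That Copy the Plant Nonlinearity

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies output-feedback control of plants formed from a linear time-invariant (LTI) system, known incrementally sector-bounded nonlinearities, and an uncertainty described by integral quadratic constraints (IQCs). The controller is a neural network containing one copy of the known nonlinearities. First, a linear matrix inequality (LMI) for closed-loop dissipativity is derived, in which the multipliers of the known nonlinearities are decision variables and only those of the uncertainty are fixed. Second, the LMI is shown to be exact. Suppose that some causal controller, possibly nonlinear and time-varying, accesses the nonlinearities through finitely many copies and achieves dissipativity with a margin for every admissible nonlinearity, including dynamic and time-varying ones. Then the LMI is strictly feasible for some value of the fixed multipliers. The results assume semidefiniteness conditions on the supply rate and the IQCs, and no direct feedthrough from the known nonlinearities to the measurement. In an example, the LMI is feasible at every gain of the nonlinearity, while treating the nonlinearity as an uncertainty with a static IQC fails above gain 3.

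## 1 Introduction

A neural network controller can be trained under a hard closed-loop specification if the certified controllers have a convex description. The value of such a description depends on how many controllers it contains and on what can be concluded when it is empty.

One group of methods treats the plant nonlinearity as an uncertainty. Junnarkar, Arcak and Seiler (2024) give an LMI for recurrent implicit neural network (RINN) controllers that make the closed loop dissipative. Their synthesis theorem fixes the multiplier of the plant nonlinearity, and its necessity statement concerns full-order controllers with a particular quadratic certificate. That certificate remains valid when the activations are set to zero, so the LMI is feasible only if an LTI controller is already certified.

A second group uses knowledge of the nonlinearity. Controllers or observers that repeat it appear in Chu and Glover (1999), Arcak and Kokotović (2001) and Petersen (2009). Gokhale et al. (2026) give a contraction-based separation principle with applications to neural networks. Junnarkar, Sonmez and Arcak (2026) use adversarial training followed by branch-and-bound verification on bounded sets. These methods provide sufficient conditions for closed-loop properties.

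The closest necessity results concern gain scheduling. Packard (1994) and Apkarian and Gahinet (1995) showed that copying a linear plant block into the controller makes the search for its scalings convex. For time-varying blocks the scalings are lossless (Megretski and Treil, 1993; Shamma, 1994), so the conditions are necessary for an LTI controller connected to copies of the block (Ball et al., 2009). For controllers without copies, results showing that nonlinear control offers no advantage are collected in Petersen, Ugrinovskii and Savkin (2000). A neural network controller can both hold copies and process their outputs nonlinearly, for instance to probe them adaptively. Neither kind of result covers this combination.

In this paper we add one copy of the known nonlinearities to the RINN. Theorem 4 parameterizes the certified controllers by an LMI in which the multipliers of these nonlinearities are free. It adapts the change of variables of Scherer, Gahinet and Chilali (1997) and the structured variables of gain scheduling. Our main contribution is the converse, Theorem 9. If the LMI is not strictly feasible for any multiplier of the uncertainty, then every well-posed causal controller with finitely many copies fails to achieve dissipativity with a margin for some admissible nonlinearity. That nonlinearity may be dynamic and time-varying. Both theorems use the feedthrough and semidefiniteness assumptions of Section 2.

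Compared to Junnarkar, Arcak and Seiler (2024), whose LMI is the case with no known nonlinearities, we free the multipliers of the known nonlinearities and certify strictly more plants. We also prove necessity with no assumption on the order, width, activations or storage function of the competing controller. Compared to the gain-scheduling results, we allow the competitor to be nonlinear, time-varying and infinite-dimensional.

Section 2 states the problem and Section 3 gives the certificate. Section 4 derives the LMI and proves that it is exact. Section 5 contains the example.

### 1.1 Notation

We write $(a,b)$ for stacked vectors and $|\cdot|$ for the Euclidean norm. The norm and inner product of $\mathcal L_2(I)$ are $\|\cdot\|_I$ and $\langle\cdot,\cdot\rangle_I$. The space $\mathcal L_{2e}$ consists of signals that are square-integrable on every $[0,T]$. Quadratic forms are identified with their symmetric matrices. An inequality between quadratic forms is *strict* if it is strict at every nonzero argument.

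## 2 Problem Setup

The plant has state $x\in\mathbb R^n$, control $u$, measurement $y$, external input $d$ and output $e$:

$$
\begin{bmatrix}\dot x\\ v\\ e\\ y\end{bmatrix}=
\begin{bmatrix}A_p&B_{pw}&B_{pd}&B_{pu}\\ C_{pv}&D_{vw}&D_{vd}&D_{vu}\\ C_{pe}&D_{ew}&D_{ed}&D_{eu}\\ C_{py}&0&D_{yd}&0\end{bmatrix}
\begin{bmatrix}x\\ w\\ d\\ u\end{bmatrix},\qquad w_i=\Phi_i(v_i),\quad i=1,\dots,m. \tag{1}
$$

The blocks $\Phi_i$, which may be vector-valued, are the known nonlinearities. We assume that $w$ does not enter $y$ directly, as shown in (1).

We call $\Phi=\operatorname{diag}(\Phi_1,\dots,\Phi_m)$ *admissible* if each $\Phi_i$ is a causal operator on $\mathcal L_{2e}$ with $\Phi_i(0)=0$, and any two of its input-output pairs satisfy

$$
\int_0^T (w_i-w_i')^\top\big[(v_i-v_i')-(w_i-w_i')\big]\,dt\ge 0\qquad\text{for all }T\ge0. \tag{2}
$$

Examples are scalar functions that vanish at zero and have slopes in $[0,1]$, such as tanh, ReLU and $(v+\sin v)/2$.

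Put $\xi=(x,w)$ and $\delta=(\dot x,\,v-w)$. For any vector of this size, the subscript $x$ denotes the state part and the subscript $i$ denotes the part belonging to $\Phi_i$. After adding perturbations $f$ and $g$, we write the linear part of (1) as

$$
\delta=A\xi+B_dd+B_uu+f,\qquad e=C_e\xi+D_{ed}d+D_{eu}u,\qquad y=C_y\xi+D_{yd}d+g. \tag{3}
$$

### 2.1 Controller Models

The neural network controller has a state $x_k\in\mathbb R^n$, one copy of $\Phi$, and $n_\phi\ge0$ further scalar activations $\phi$ that vanish at zero and have slopes in $[0,1]$. With $\xi_k=(x_k,w_k)$, $\delta_k=(\dot x_k,\,v_k-w_k)$ and a parameter matrix $\theta$, it is

$$
(\delta_k,\,u,\,v_\phi)=\theta\,(\xi_k,\,y,\,w_\phi),\qquad w_k=\Phi(v_k),\qquad w_\phi=\phi(v_\phi). \tag{4}
$$

If the $\Phi_i$ are scalar and memoryless, this is a RINN in the sense of Junnarkar, Arcak and Seiler (2024). The signal $v$ need not be measured.

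We compare (4) with a much larger class. A *causal controller with $n_c$ copies* is any causal map

$$
K:(y,w^1,\dots,w^{n_c})\mapsto(u,v^1,\dots,v^{n_c})
$$

on $\mathcal L_{2e}$, closed by $w^a=\Phi(v^a)$. The map $K$ may depend on the plant matrices and the specification, but not on $\Phi$. It is *well-posed* if, for every admissible $\Phi$, every input $(d,f,g)$ and every $T$, the loop with $x(0)=0$ has exactly one solution in $\mathcal L_2[0,T]$.

### 2.2 Integral Quadratic Constraints

An uncertainty that cannot be copied is handled by including its output in $d$ and its input in $e$. It is described by $J\ge0$ quadratic forms $\sigma_j$ through the hard IQCs

$$
\int_0^T\sigma_j(d,e)\,dt\ge0\qquad\text{for all }T\ge0. \tag{5}
$$

For an arbitrary trajectory, the violation of (5) up to time $T$ is

$$
c_j(T)=\max_{0\le t\le T}\Big(-\int_0^t\sigma_j\Big)\ge0 .
$$

### 2.3 Dissipativity

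The specification is a quadratic supply rate $s_0(d,e)$. As in Junnarkar, Arcak and Seiler (2024), we assume $s_0(0,e)\le0$ and $\sigma_j(0,e)\ge0$ for all $e$. For a multiplier $\tau\in\mathbb R^J_{\ge0}$ we can then write

$$
s_\tau(d,e):=s_0-\tau^\top\sigma=d^\top X_{dd}d+2d^\top X_{de}e-|Le|^2, \tag{6}
$$

where the matrices depend on $\tau$. For $\varepsilon>0$, define

$$
\omega_\varepsilon=-s_0(d,e)+\varepsilon\big(|\xi|^2+|u|^2+|d|^2\big)-\varepsilon^{-1}\big(|f|^2+|g|^2\big). \tag{7}
$$

**Definition 1.** The closed loop is *dissipative with a margin* for $\Phi$ if there are $\varepsilon>0$ and $\beta\ge0$ such that

$$
\Omega_\varepsilon(T):=\int_0^T\omega_\varepsilon\,dt-\varepsilon^{-1}\sum_{j}c_j(T)\le\beta \tag{8}
$$

for all $T\ge0$ and all $(d,f,g)\in\mathcal L_{2e}$, with $x(0)=0$.

When $f=g=0$ and (5) holds, (8) is a strict dissipation inequality. The terms in $f$ and $g$ impose internal stability, as is usual in $\mathcal H_\infty$ control. The terms $c_j$ allow the uncertainty to hold initial energy, as in Petersen, Ugrinovskii and Savkin (2000). The constants $\varepsilon$ and $\beta$ may depend on $\Phi$.

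## 3 Dissipativity Certification

Let $\mathcal S$ be the space of matrices $S=\operatorname{diag}(S_x,S_1I,\dots,S_mI)$, partitioned like $\xi$, with $S_x$ symmetric and $S_i$ scalar. Fix $\tau\ge0$. A *certificate* for $\theta$ consists of positive definite $S,W\in\mathcal S$ and a diagonal $\Lambda\succ0$ such that

$$
\mathcal D:=2(\xi-\xi_k)^\top S(\delta-\delta_k)+2\xi_k^\top W\delta_k+2w_\phi^\top\Lambda(v_\phi-w_\phi)\le s_\tau(d,e) \tag{9}
$$

for all $(\xi,\xi_k,w_\phi,d)$. The remaining variables are given by the linear equations in (3) and (4), with $f=g=0$.

**Lemma 2.** Suppose that $\theta$ has a certificate and $\Phi$ is admissible. Every closed-loop trajectory with $f=g=0$ that satisfies (5) obeys $V(T)-V(0)\le\int_0^Ts_0\,dt$, where

$$
V=(x-x_k)^\top S_x(x-x_k)+x_k^\top W_xx_k .
$$

If (9) is strict and $x_k(0)=0$, then (8) holds with $\beta=0$ and with $\varepsilon$ independent of $\Phi$.

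**Proof.** The state terms of $\mathcal D$ sum to $\dot V$. The terms weighted by $S_i$ have nonnegative integrals, by (2) applied to the plant block and its copy. The same holds for the terms weighted by $W_i$ and $\Lambda$, by comparison with the zero input. Hence $\int_0^T\mathcal D\ge V(T)-V(0)$ for any $f$ and $g$. Integrating (9) gives the first claim.

If (9) is strict, then $\mathcal D-s_\tau$, viewed as a form in $(\xi,\xi_k,w_\phi,d,f,g)$, is negative definite on the subspace $f=g=0$. Subtracting a large multiple of $|f|^2+|g|^2$ makes it negative definite everywhere. Thus $\mathcal D+\omega_\varepsilon+\tau^\top\sigma\le0$ for all small $\varepsilon$. Integration gives $\int_0^T\omega_\varepsilon\le\sum_j\tau_jc_j(T)$, which implies (8) once $\varepsilon^{-1}\ge\max_j\tau_j$. ∎

**Lemma 3.** If (9) is strict, then (4) with $x_k(0)=0$ is a well-posed causal controller with one copy.

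**Proof.** Stack $\mathbf w=(w,w_k,w_\phi)$ and $\mathbf v=(v,v_k,v_\phi)$. The loop reads $\mathbf v-\mathbf w=b-H\mathbf w$ and $\mathbf w=\Psi(\mathbf v)$. Here $H$ is a proper LTI system, $b$ depends only on the inputs, and $\Psi=\operatorname{diag}(\Phi,\Phi,\phi)$. Since $w$ does not enter $y$, the feedthrough $H_0$ of $H$ is block triangular. Its diagonal blocks are $H_p$, acting on $w$, and $H_c$, acting on $(w_k,w_\phi)$.

Set $x=x_k=0$ and $d=0$ in (9), so that $y=0$ and $s_\tau\le0$. Taking $w_k=0$ and $w_\phi=0$ gives $\Gamma_pH_p+H_p^\top\Gamma_p\succ0$ for $\Gamma_p=\operatorname{diag}(S_iI)$. Taking $w=w_k$ gives $\Gamma_cH_c+H_c^\top\Gamma_c\succ0$ for $\Gamma_c=\operatorname{diag}(W_1I,\dots,W_mI,\Lambda)$. By triangularity, $\Gamma=\operatorname{diag}(c\Gamma_p,\Gamma_c)$ satisfies $\Gamma H_0+H_0^\top\Gamma\succ0$ for small $c>0$.

Give $\mathcal L_2[0,T]$ the inner product $\int_0^Te^{-2\alpha t}z^\top\Gamma z'\,dt$. The norm of $H-H_0$ tends to zero as $\alpha\to\infty$, so $H$ is bounded and coercive for large $\alpha$. Therefore $(I-H)(I+H)^{-1}$ is a strict contraction. Integration by parts shows that (2) remains true with the decreasing weight $e^{-2\alpha t}$, so $2\Psi-I$ is nonexpansive. The loop is equivalent to

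$$
\mathbf v=b+(I-H)(I+H)^{-1}\big[(2\Psi-I)(\mathbf v)+b\big],
$$

which has a unique solution by the contraction principle. The same argument for the $\phi$ loop alone shows that (4) defines a causal map from $(y,w_k)$ to $(u,v_k)$. ∎

## 4 Controller Synthesis

We first convert (9) into an LMI. We then show that failure of strict feasibility produces a finite family of signals, and use these signals to defeat an arbitrary causal controller.

### 4.1 Convexification with Free Multipliers

The decision variables are $R,S\in\mathcal S$, a diagonal $\Lambda$, and an unstructured matrix $N$ of the same size as $\theta$. For vectors $(\zeta_1,\zeta_2,w_\phi,d,\eta)$, put

$$
(\pi_1,\pi_2,\pi_3)=N(\zeta_1,\;C_y\zeta_2+D_{yd}d,\;w_\phi),\qquad \xi=R\zeta_1+\zeta_2,\qquad \psi=L^\top\eta-X_{de}^\top d,
$$

and define the quadratic form

$$
\begin{aligned}
\mathcal Q={}&2\zeta_1^\top(A\xi+B_dd+B_u\pi_2)+2\zeta_2^\top\big(S(A\zeta_2+B_dd)+\pi_1\big)+2w_\phi^\top(\pi_3-\Lambda w_\phi)\\
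&+2\psi^\top(C_e\xi+D_{ed}d+D_{eu}\pi_2)-d^\top X_{dd}d-|\eta|^2 .
\end{aligned}\tag{10}
$$

Its matrix is affine in $(R,S,\Lambda,N)$. The synthesis LMI is

$$
\mathcal Q\preceq0,\qquad\Lambda\succ0,\qquad\begin{bmatrix}R&I\\ I&S\end{bmatrix}\succ0. \tag{11}
$$

It is *strictly feasible* if it has a solution with $\mathcal Q\prec0$. From a solution, define $W=(R-S^{-1})^{-1}$ and the controller

$$
\begin{gathered}
(\pi_1,\pi_2,\pi_3)=N(W\xi_k,\;y-C_yRW\xi_k,\;w_\phi),\\
\delta_k=ARW\xi_k+B_u\pi_2-S^{-1}\pi_1,\qquad u=\pi_2,\qquad v_\phi=\Lambda^{-1}\pi_3 .
\end{gathered}\tag{12}
$$

**Theorem 4.** Fix $\tau\ge0$ and $n_\phi$. Formula (12) is a bijection between the solutions $(R,S,\Lambda,N)$ of (11) and the tuples $(\theta,S,W,\Lambda)$ formed by a controller (4) and a certificate for it. Moreover, $\mathcal Q\prec0$ if and only if (9) is strict.

**Proof.** The last inequality in (11) is equivalent to $S\succ0$ and $R-S^{-1}\succ0$. So $(R,S)$ and $(W,S)$ determine each other, and $W\in\mathcal S$. For fixed $(R,S,\Lambda)$, the matrix $\theta$ is obtained from $N$ by multiplying on both sides by invertible matrices and adding a constant. Hence $N\mapsto\theta$ is bijective.

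Make the invertible substitution $\zeta_1=W\xi_k$, $\zeta_2=\xi-R\zeta_1$. Then $y-C_yR\zeta_1=C_y\zeta_2+D_{yd}d$, so the two definitions of $\pi$ agree. Also

$$
\xi-\xi_k=S^{-1}\zeta_1+\zeta_2,\qquad S(\delta-\delta_k)=S(A\zeta_2+B_dd)+\pi_1 .
$$

It follows that $\mathcal D=2\zeta_1^\top\delta+2\zeta_2^\top S(\delta-\delta_k)+2w_\phi^\top(\pi_3-\Lambda w_\phi)$, which is the first line of (10). For the second line, (6) gives

$$
2\psi^\top e-d^\top X_{dd}d-|\eta|^2=-s_\tau(d,e)-|\eta-Le|^2 . \tag{13}
$$

Thus $\mathcal Q=\mathcal D-s_\tau-|\eta-Le|^2$, and both claims follow. ∎

**Remark 5.** For $m=0$, $J=1$ and $\tau=1$, condition (11) is the LMI of Junnarkar, Arcak and Seiler (2024). Their storage matrix $P=\left[\begin{smallmatrix}S&U\\ U^\top&\star\end{smallmatrix}\right]\succ0$ takes the form in Lemma 2 in the controller coordinates $-S^{-1}Ux_k$, provided $U$ is invertible. For strict certificates, this can be arranged by perturbing $P$.

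For $m>0$, suppose a controller has a strict certificate of their kind, with the $\Phi_i$ treated as uncertainties with any sector multipliers $S_i>0$. Add a disconnected copy with $v_k=0$. Then (9) is strict on the subspace $w_k=0$, and the terms $-2W_i|w_{k,i}|^2$ make it strict everywhere for large $W_i$. So the single convex set (11) covers their strictly certified controllers for all values of these multipliers.

### 4.2 Signals from Infeasibility

Fix $\tau\ge0$ and $\varepsilon>0$. In this subsection and the next, $\omega(\xi,u,d,f,g)$ denotes $\omega_\varepsilon+\tau^\top\sigma$, which is (7) with $s_\tau$ in place of $s_0$. By (6),

$$
\omega(\xi,u,0,0,0)\ge\varepsilon\big(|\xi|^2+|u|^2\big). \tag{14}
$$

The following are therefore well-defined quadratic forms:

$$
\begin{aligned}
F^-(\xi,\delta,d)&=\omega\big(\xi,\,0,\,d,\;\delta-A\xi-B_dd,\;-C_y\xi-D_{yd}d\big),\\
F^+(\lambda,\mu,d)&=\min_{\xi,u}\Big\{\omega(\xi,u,d,\varepsilon\lambda,0)+2\lambda^\top(A\xi+B_dd+B_uu+\varepsilon\lambda)-2\mu^\top\xi\Big\}.
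\end{aligned}\tag{15}
$$

The first is the value of $\omega$ on motions with $u=0$ and $y=0$. The second gives a lower bound on $\omega$ that holds for every control.

**Lemma 6.** The LMI (11) is strictly feasible if some $R,S\in\mathcal S$ satisfy

$$
F^-+2\xi^\top S\delta\preceq0,\qquad F^++2\lambda^\top R\mu\preceq0,\qquad\begin{bmatrix}R&I\\ I&S\end{bmatrix}\succeq0. \tag{16}
$$

Also, strict feasibility of (11) does not depend on $n_\phi$.

**Proof.** Write $\mathcal Q=\mathcal Q_0+2\ell_1^\top N\ell_2$, where

$$
\ell_1=(\zeta_2,\;B_u^\top\zeta_1+D_{eu}^\top\psi,\;w_\phi),\qquad \ell_2=(\zeta_1,\;C_y\zeta_2+D_{yd}d,\;w_\phi).
$$

By the projection lemma (Gahinet and Apkarian, 1994), some $N$ makes $\mathcal Q\prec0$ if and only if $\mathcal Q_0$ is negative definite on each of the subspaces $\ell_1=0$ and $\ell_2=0$. On both we have $w_\phi=0$, which proves the last claim.

Now assume (16). On $\ell_2=0$, put $\xi=\zeta_2$ and $\delta=A\xi+B_dd$. By (13),

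$$
\mathcal Q_0\le2\xi^\top S\delta+F^-(\xi,\delta,d)-\varepsilon(|\xi|^2+|d|^2)\le-\varepsilon(|\xi|^2+|d|^2).
$$

On $\ell_1=0$, put $\lambda=\zeta_1$ and $\mu=A^\top\lambda+C_e^\top\psi$. Then $\mathcal Q_0=2\lambda^\top R\mu+h$, where

$$
h=2\lambda^\top B_dd+2\psi^\top D_{ed}d-d^\top X_{dd}d-|\eta|^2 .
$$

In the definition of $F^+$, bound $-s_\tau$ from below by the left side of (13). The terms linear in $\xi$ and $u$ cancel, so $F^+\ge h+\varepsilon(|\lambda|^2+|d|^2)$. Hence $\mathcal Q_0\le-\varepsilon(|\lambda|^2+|d|^2)$.

In either case the bound vanishes only if all variables except $\eta$ vanish, and then $\mathcal Q_0=-|\eta|^2$. So $\mathcal Q_0$ is negative definite on both subspaces. This persists when a small positive multiple of $I$ is added to $R$ and $S$, which makes the coupling inequality strict. ∎

An *episode* consists of a first half $(\bar\xi,\bar\delta,\bar d)\in\mathcal L_2[-T_0,0]$ and a second half $(\lambda,\mu,\tilde d)\in\mathcal L_2[0,T_0]$ such that

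$$
\bar\xi_x(t)=\int_{-T_0}^t\bar\delta_x,\qquad\lambda_x(t)=\int_t^{T_0}\mu_x .
$$

Its *value* is $\int F^-(\bar\xi,\bar\delta,\bar d)+\int F^+(\lambda,\mu,\tilde d)+2\lambda_x(0)^\top\bar\xi_x(0)$. For each block, put

$$
\bar q_i=\bar\xi_i+\bar\delta_i,\qquad\bar p_i=\bar\xi_i-\bar\delta_i,\qquad\tilde q_i=\lambda_i+\mu_i,\qquad\tilde p_i=\lambda_i-\mu_i .
$$

For a finite list of episodes, let $E$ be the sum of the values. Let $\bar Q_i,\bar P_i,\tilde Q_i,\tilde P_i$ be the sums of the squared norms of $\bar q_i,\bar p_i,\tilde q_i,\tilde p_i$.

**Lemma 7.** If (11) is not strictly feasible, there is a finite list of episodes with a common $T_0\ge1$ such that $\bar Q_i>\bar P_i$ and $\tilde Q_i>\tilde P_i$ for all $i$, and

$$
E+\sum_{i=1}^m\sqrt{(\bar Q_i-\bar P_i)(\tilde Q_i-\tilde P_i)}>0 . \tag{17}
$$

**Proof.** Consider a semidefinite program in positive semidefinite matrices $G^-$, $G^+$, $Z^x$ and $Z^1,\dots,Z^m$. The matrix $G^-$ is indexed by $(\xi,\delta,d)$ and $G^+$ by $(\lambda,\mu,d)$. The matrix $Z^x$ has four $n\times n$ blocks, and each $Z^i$ is $2\times2$. The objective to be maximized is

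$$
\operatorname{tr}(F^-G^-)+\operatorname{tr}(F^+G^+)+2\operatorname{tr}Z^x_{12}+2\sum_iZ^i_{12},
$$

and the constraints are

$$
\begin{aligned}
Z^x_{11}&=G^-_{\xi_x\delta_x}+G^-_{\delta_x\xi_x},&Z^i_{11}&=2\operatorname{tr}G^-_{\xi_i\delta_i},\\
Z^x_{22}&=G^+_{\lambda_x\mu_x}+G^+_{\mu_x\lambda_x},&Z^i_{22}&=2\operatorname{tr}G^+_{\lambda_i\mu_i}.
\end{aligned}
$$

A positive definite feasible point is given by $G^\pm=\operatorname{diag}\big(\left[\begin{smallmatrix}I&I\\ I&2I\end{smallmatrix}\right],I\big)$, with zero off-diagonal blocks in every $Z$. With multiplier $S$ for the first row of constraints and $R$ for the second, the dual constraints are (16). They are infeasible by Lemma 6.

A strictly feasible semidefinite program with finite value has a feasible dual (Boyd and Vandenberghe, 2004, Section 5.9). So the value is $+\infty$. Hence there is a feasible point with positive objective at which all the matrices are positive definite.

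Factor $Z^x=\sum_l(x_l,\lambda_l)(x_l,\lambda_l)^\top$. Lemma 12 in the appendix gives first halves whose total Gram matrix is arbitrarily close to $G^-$, with terminal states $x_l$ and, for the remaining signals, zero. Applied to $G^+$ and followed by time reversal, it gives second halves with initial states $\lambda_l$ or zero. Pair the halves that have the same index $l$, and pair each remaining half with the zero signal.

As the approximation errors vanish, $E$ tends to the sum of the first three terms of the objective. Also $\bar Q_i-\bar P_i\to2Z^i_{11}>0$ and $\tilde Q_i-\tilde P_i\to2Z^i_{22}>0$. Since $\sqrt{Z^i_{11}Z^i_{22}}\ge Z^i_{12}$, a sufficiently accurate approximation satisfies (17). ∎

### 4.3 Construction of a Worst-Case Nonlinearity

Write $\Phi_i=(I+\Delta_i)/2$. Then $\Phi$ is admissible exactly when each $\Delta_i$ is causal, maps zero to zero, and is nonexpansive on every $\mathcal L_2[0,T]$. The plant relation $w_i=\Phi_i(v_i)$ becomes

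$$
p_i=\Delta_i(q_i),\qquad q_i=\xi_i+\delta_i,\qquad p_i=\xi_i-\delta_i .
$$

The copies have inputs $q_i^a=v_i^a$ for $a=1,\dots,n_c$. We also set $q_i^0=0$.

Fix a well-posed causal controller. A *history* on $[0,t_1]$ is an admissible $\Phi$ together with inputs $(d,f,g)$, all restricted to that interval. It determines the closed-loop solution there.

The next construction stores energy in one round and releases it in the next, as in Shamma (1994). The additional difficulty is to hide the release from the controller's copies. We do so by making the stored quantity a distance from the inputs that the controller actually gave to its copies. Choosing the operator in response to these inputs follows the resisting-oracle idea of Nemirovski and Yudin (1983). The signs are chosen by the potential method of Spencer (1977).

**Lemma 8.** Suppose that (11) is not strictly feasible. There are constants $T_1\ge1$ and $B_1$ such that every history on $[0,t_1]$ extends to $[0,t_1+T_1]$ with

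$$
\int_{t_1}^{t_1+T_1}\omega\,dt\ge1,\qquad\|(d,f,g)\|^2_{[t_1,t_1+T_1]}\le B_1 .
$$

**Proof.** *Inputs.* Take the list from Lemma 7. Divide the new interval into rounds $r=0,\dots,M$, with $M\ge1$. Each round runs through the list $\nu$ times. The episodes are shifted to follow one another, and each is multiplied by its own sign $\chi$, chosen below.

Two rounds are modified.

- In round $0$, replace $(\bar\xi_i,\bar\delta_i)$ by $(\bar q_i/2,\bar q_i/2)$. This keeps $\bar q_i$ and makes $\bar p_i=0$.
- In round $M$, replace $(\lambda_i,\mu_i)$ by $(\tilde q_i/2,\tilde q_i/2)$. This keeps $\tilde q_i$ and makes $\tilde p_i=0$.

Let $E'$ and $E''$ be the total values of the two modified lists. The inputs during an episode are

$$
(d,f,g)=\begin{cases}\chi\,(\bar d,\;\bar\delta-A\bar\xi-B_d\bar d,\;-C_y\bar\xi-D_{yd}\bar d)&\text{on the first half,}\\ \chi\,(\tilde d,\;\varepsilon\lambda,\;0)&\text{on the second half.}\end{cases}
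$$

Let $I_r^-$ and $I_r^+$ be the unions of the first and second halves in round $r$. Let $\bar p_{i,r}$, $\tilde q_{i,r}$ and $\tilde p_{i,r}$ be the signed concatenations of the corresponding signals over that round.

*Nonlinearity.* Let $\gamma\ge0$ be the constant fixed in the next step, which is independent of $\nu$ and $M$. For $\nu$ large enough that $\nu\bar Q_i-\gamma>\nu\bar P_i$, define

$$
\rho_i=\sqrt{\nu\bar Q_i-\gamma},\qquad\kappa_i=\sqrt{(\rho_i^2-\nu\bar P_i)\,\nu(\tilde Q_i-\tilde P_i)} .
$$

Once round $r$ is complete, the inputs $q_i^a$ of the copies during that round are fixed signals. For an arbitrary signal $z$, put

$$
h_{i,r}(z)=\min\Big\{1,\;\rho_i^{-1}\min_{0\le a\le n_c}\|z-q_i^a\|_{I_r^-}\Big\}.
$$

Set $\Delta_i(z)=0$ on round $0$. On round $r\ge1$, set

$$
\Delta_i(z)=\begin{cases}h_{i,r-1}(z)\,\bar p_{i,r}&\text{on }I_r^-,\\[4pt]
\dfrac{\langle\tilde p_{i,r-1},z\rangle_{I_{r-1}^+}+\kappa_ih_{i,r-1}(z)}{\nu\tilde Q_i}\;\tilde q_{i,r}&\text{on }I_r^+.\end{cases}\tag{18}
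$$

This extension is causal, and it maps zero to zero because $q_i^0=0$.

To check that it is nonexpansive, let $\beta_\pm=\|z-z'\|_{I_{r-1}^\pm}$ and $\varrho_i=\nu\bar P_i/\rho_i^2<1$. We have $|h_{i,r-1}(z)-h_{i,r-1}(z')|\le\beta_-/\rho_i$. Hence $\|\Delta_i(z)-\Delta_i(z')\|^2_{I_r^-}\le\varrho_i\beta_-^2$. By the Cauchy–Schwarz inequality,

$$
\|\Delta_i(z)-\Delta_i(z')\|^2_{I_r^+}\le\frac{\Big(\sqrt{\tilde P_i}\,\beta_++\sqrt{(\tilde Q_i-\tilde P_i)(1-\varrho_i)}\;\beta_-\Big)^2}{\tilde Q_i}\le\beta_+^2+(1-\varrho_i)\beta_-^2 .
$$

So the output increment in round $r$ is no larger than the input increment in round $r-1$. Summing over rounds proves admissibility. The same bounds hold if some signs are zero. We may therefore choose the signs one at a time, keeping later signs at zero. By causality and uniqueness, later choices do not change the earlier solution.

*Signs.* We choose the signs so that the plant signal satisfies $h_{i,r}(q_i)=1$ after each round. Suppose this holds for the earlier rounds, and consider the next episode, with midpoint $t_0$. On its first half, the definition of $\Delta_i$ gives $p_i=\chi\bar p_i$ in the plant and $\Delta_i(q_i^a)=0$ in every copy.

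Let $(\xi^c,\delta^c)$ be the plant signals on this half when $\chi=0$, and put $q_i^c=\xi_i^c+\delta_i^c$. For $\chi=\pm1$, the signals

$$
(\xi,\delta)=(\xi^c,\delta^c)+\chi(\bar\xi,\bar\delta)
$$

solve the loop equations with the same $y$, the same $u$ and the same copy signals. Indeed, the added motion starts from zero state, satisfies (3) with zero control and zero measurement, and changes $p_i$ by $\chi\bar p_i$. By uniqueness, this is the solution. Thus the controller's behavior on the first half does not depend on $\chi$.

On the first half, expanding the quadratic form gives $\int\omega=\int F^-+2\chi b'+\vartheta_0$. Here $\vartheta_0=\int\omega(\xi^c,u,0,0,0)$, and $b'$ is a bounded linear functional of $(\xi^c,u)$ on that half. On the second half, (15) gives

$$
\omega\ge F^++2\chi(\mu^\top\xi-\lambda^\top\delta)=F^+-2\chi\frac{d}{dt}(\lambda_x^\top x)+\chi\sum_i(\tilde q_i^\top p_i-\tilde p_i^\top q_i).
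$$

Integrate, using $x(t_0)=\xi_x^c(t_0)+\chi\bar\xi_x(t_0)$ and the fact that $\lambda_x$ vanishes at the end of the episode. This yields

$$
\int_{\text{episode}}\omega\;\ge\;\text{value}+(2\chi b_0+\vartheta_0)+\chi\sum_i\int_{t_0}^{t_0+T_0}(\tilde q_i^\top p_i-\tilde p_i^\top q_i), \tag{19}
$$

where $b_0=b'+\lambda_x(t_0)^\top\xi_x^c(t_0)$. With norms taken over the first half, we also have

$$
\|q_i-q_i^a\|^2=\|\bar q_i\|^2+(2\chi b_{ia}+\vartheta_{ia}),\qquad b_{ia}=\langle\bar q_i,q_i^c-q_i^a\rangle,\quad\vartheta_{ia}=\|q_i^c-q_i^a\|^2 . \tag{20}
$$

This defines $n_*=1+m(n_c+1)$ pairs $(b,\vartheta)$, none of which depends on $\chi$. Each satisfies $b^2\le C\vartheta$, with a constant $C>0$ independent of the history, $\nu$ and $M$. For (20), this is the Cauchy–Schwarz inequality. For (19), it follows from (14), from $\delta^c=A\xi^c+B_uu$, and from

$$
|\xi_x^c(t_0)|\le T_0^{-1/2}\|\xi_x^c\|+T_0^{1/2}\|\delta_x^c\| .
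$$

For each pair, let $\Sigma$ be the running sum of $2\chi b+\vartheta$ within the current round. Since $\cosh t\le e^{t^2/2}$,

$$
\frac12\sum_{\chi=\pm1}\exp\Big(-\frac{2\chi b+\vartheta}{2C}\Big)\le\exp\Big(\frac{b^2}{2C^2}-\frac{\vartheta}{2C}\Big)\le1 .
$$

Hence one of the two signs does not increase the sum of $e^{-\Sigma/(2C)}$ over the $n_*$ pairs. Choose that sign. The sum equals $n_*$ at the start of each round, so every running sum satisfies

$$
\Sigma\ge-\gamma,\qquad\gamma:=2C\log n_* .
$$

By (20), $\|q_i-q_i^a\|^2_{I_r^-}\ge\nu\bar Q_i-\gamma=\rho_i^2$ for every $a$. Thus $h_{i,r}(q_i)=1$, which completes the induction.

*Total.* By (18), for $r\ge1$,

$$
\langle\tilde q_{i,r},p_i\rangle_{I_r^+}=\langle\tilde p_{i,r-1},q_i\rangle_{I_{r-1}^+}+\kappa_i .
$$

Also $p_i=0$ in round $0$, and $\tilde p_{i,M}=0$. The last terms in (19) therefore telescope, and

$$
\int_{t_1}^{t_1+T_1}\omega\ge\nu(E'+E'')-2\gamma+(M-1)(\nu E-\gamma)+M\sum_i\kappa_i .
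$$

As $\nu\to\infty$, the ratio $(\nu E-\gamma+\sum_i\kappa_i)/\nu$ tends to the positive number in (17). Fix $\nu$ so that this ratio is positive, and then fix $M$ so that the right side is at least $1$. The duration and the input energy depend on neither the signs nor the history. ∎

### 4.4 Exactness of the LMI

We can now prove the main result. To pass from a fixed multiplier $\tau$ to all multipliers, we use exponential weights in the manner of Blackwell's (1956) approachability argument.

**Theorem 9.** Under the assumptions of Section 2, the following are equivalent.

1. The LMI (11) is strictly feasible for some $\tau\in\mathbb R^J_{\ge0}$.
2. For every $n_\phi\ge0$, some controller (4), with $n$ states and one copy, is well-posed and makes the closed loop dissipative with a margin for every admissible $\Phi$, with $\beta=0$ and a common $\varepsilon$.
3. Some well-posed causal controller with finitely many copies makes the closed loop dissipative with a margin for every admissible $\Phi$.

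In particular, if $J=0$, all three statements are decided by a single LMI.

**Proof.** Statement 1 implies statement 2 by Theorem 4 and Lemmas 2, 3 and 6. Statement 2 implies statement 3. Suppose now that statement 1 fails, and fix a well-posed causal controller with finitely many copies.

We claim that, for each $\varepsilon>0$, every history can be extended so that $\Omega_\varepsilon$ becomes arbitrarily large. If $J=0$, apply Lemma 8 repeatedly. Otherwise, choose $C_0>0$ such that

$$
\sum_j|\sigma_j|\le C_0\big(|\xi|^2+|u|^2+|d|^2\big).
$$

Put $\varrho=\varepsilon/(4C_0)$, and let $\mathcal T$ be a finite $\varrho$-net of the cube $[0,\varepsilon^{-1}]^J$ in the maximum norm. Lemma 8 applies to each $\hat\tau\in\mathcal T$, with $\varepsilon/2$ in place of $\varepsilon$. Let $B_1$ be the largest of the resulting input bounds. By (14) and Young's inequality, there is $C_1>0$ such that, for all $\tau$ in the cube,

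$$
\omega_\varepsilon+\tau^\top\sigma\ge\tfrac\varepsilon2|(\xi,u)|^2-C_1|(d,f,g)|^2 . \tag{21}
$$

Put $B_2=2(1+C_1B_1)/\varepsilon$ and $\alpha=\varepsilon\varrho/\big(C_0(B_1+B_2)\big)$. Along a trajectory, define

$$
z_j(t)=c_j(t)+\int_0^t\sigma_j\ge0,\qquad\tau_j(t)=\varepsilon^{-1}e^{-\alpha z_j(t)},\qquad U(t)=\Omega_\varepsilon(t)-\alpha^{-1}\sum_j\tau_j(t).
$$

These functions are absolutely continuous. Where $z_j>0$, we have $\dot c_j=0$. Almost everywhere on the set $z_j=0$, we have $\dot z_j=0$ and $\tau_j=\varepsilon^{-1}$. Hence, almost everywhere,

$$
\dot U=\omega_\varepsilon+\tau(t)^\top\sigma,\qquad|\dot\tau_j|\le\alpha\varepsilon^{-1}|\sigma_j| .
$$

Given a history on $[0,t_1]$, choose $\hat\tau\in\mathcal T$ within $\varrho$ of $\tau(t_1)$ and extend the history by Lemma 8. There are two cases on the new interval.

- If $\|(\xi,u)\|^2\ge B_2$, then $U$ increases by at least $1$, by (21).
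- Otherwise each $\tau_j$ moves by at most $\alpha\varepsilon^{-1}C_0(B_1+B_2)=\varrho$. Then $|(\tau(t)-\hat\tau)^\top\sigma|\le\frac\varepsilon2(|\xi|^2+|u|^2+|d|^2)$, so $\dot U\ge\omega_{\varepsilon/2}+\hat\tau^\top\sigma$. By Lemma 8, $U$ again increases by at least $1$.

Since $\Omega_\varepsilon\ge U$, repeating this step proves the claim.

Apply the claim successively with $\varepsilon=1/l$ for $l=1,2,\dots$. This produces one admissible $\Phi$, one input in $\mathcal L_{2e}$, and times $t_l\to\infty$ with $\Omega_{1/l}(t_l)\ge l$. The quantity $\Omega_\varepsilon$ is nondecreasing in $\varepsilon$, so $\sup_T\Omega_\varepsilon(T)=\infty$ for every $\varepsilon>0$. Thus statement 3 fails. ∎

**Remark 10.** The necessity statement concerns controllers that work for the whole admissible class and access $\Phi$ only through copies. The operator (18) has memory and is time-varying. For one particular nonlinearity, or for the memoryless subclass, we prove only sufficiency. When $J>0$, we do not claim that the search over $\tau$ is convex.

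## 5 Example

Consider a double integrator with a nonlinearity whose argument is not measured:

$$
\dot x_1=x_2,\qquad\dot x_2=u+\alpha w,\qquad w=\tanh v,\qquad v=x_2-2x_1,\qquad y=x_2-x_1 .
$$

The specification is stability, so $d$ and $e$ are absent and $s_0=0$.

**Proposition 11.** For every $\alpha>0$, the LMI (11) is strictly feasible and yields a globally exponentially stabilizing RINN with two states and one neuron. For $\alpha>3$, no controller of any order or width has a certificate in the sense of Junnarkar, Arcak and Seiler (2024) with $P\succ0$, whichever static IQC satisfied by tanh is used for the plant.

**Proof.** Take the positive definite matrices

$$
S=\operatorname{diag}\Big(\begin{bmatrix}3&-4\\-4&6\end{bmatrix},\,2\alpha\Big),\qquad R=\operatorname{diag}\Big(\begin{bmatrix}1&-1\\-1&2\end{bmatrix},\,3\Big).
$$

We check the two subspaces from the proof of Lemma 6. On $\ell_2=0$ we have $\zeta_2=(a,a,b)$ and $\mathcal Q_0=-2a^2-4\alpha b^2$. On $\ell_1=0$ we have $\zeta_1=(a,0,b)$ and $\mathcal Q_0=-2a^2-6ab-6b^2$. Both forms are negative definite. Multiplying $R$ and $S$ by a large constant gives the coupling inequality, so (11) is strictly feasible with $n_\phi=0$. For tanh, the integrand in (2) is pointwise nonnegative. Hence $\dot V\le\mathcal D\le-cV$ for some $c>0$.

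Now suppose that a certificate of the other kind exists. A static IQC for tanh holds at every point $(v,\tanh v)$, as constant inputs show. By homogeneity and continuity, it holds at $(v,\kappa v)$ for all $\kappa\in[0,1]$. Set the activation outputs of the controller to zero and put $w=\kappa v$. The certificate shows that the resulting state matrix satisfies $A_\kappa^\top P+PA_\kappa\preceq0$. So $A_\kappa$ has no eigenvalue in the open right half-plane.

Let $H(s)$ be the transfer function from $w$ to $v$ with this linear controller in place. It is analytic in that half-plane. Since $\det(sI-A_\kappa)=\det(sI-A_0)(1-\kappa H(s))$, it takes no value in $[1,\infty)$ there. Therefore $h=\operatorname{Re}\sqrt{1-H}$ is a positive harmonic function on the half-plane, and Harnack's inequality gives $h(1)\le2h(2)$.

Any solution proportional to $e^{2t}$ has $x_2=2x_1$, so $H(2)=0$. For $w=e^t$, the signals $x_1=x_2=\alpha e^t$ with zero controller state form a solution, because $y=0$. So $H(1)=-\alpha$. It follows that $\sqrt{1+\alpha}\le2$, that is, $\alpha\le3$. ∎

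## 6 Conclusion

Giving a neural network controller one copy of the known plant nonlinearities makes their multipliers decision variables of the synthesis LMI and enlarges the set of plants that can be certified. Under the assumptions of Section 2, strict feasibility for some multiplier of the uncertainty is necessary and sufficient for dissipativity with a margin over the admissible class. More states, more copies, and nonlinear or time-varying processing do not enlarge the set of specifications achievable in this sense.

The results leave open an exact condition for memoryless nonlinearities, and the case in which the known nonlinearities enter the measurement directly.

## Appendix A. Realization of Gram Matrices

The interpretation of dual variables as Gram matrices of trajectories is standard; see Balakrishnan and Vandenberghe (2003). We need a version with prescribed terminal states.

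**Lemma 12.** Let $G\succ0$ be partitioned according to $z=(x,\delta,\rho)$, with $x,\delta\in\mathbb R^n$. Suppose that

$$
G_{x\delta}+G_{\delta x}=\sum_{l=1}^{l_0}x_lx_l^\top\succ0 .
$$

Then $G$ can be approximated arbitrarily well by finite sums $\sum_l\int_{-T_0}^0z_lz_l^\top dt$ with $T_0\ge1$, where each signal $z_l$ satisfies $\dot x=\delta$ and $x(-T_0)=0$. The terminal state $x(0)$ is $x_l$ for $l\le l_0$ and zero for $l>l_0$.

**Proof.** Put $K_1=G_{\delta x}G_{xx}^{-1}$ and $K_2=G_{\rho x}G_{xx}^{-1}$, and let $Y$ be the block column $(I,K_1,K_2)$. Then

$$
K_1G_{xx}+G_{xx}K_1^\top=\sum_lx_lx_l^\top\succ0 .
$$

By Lyapunov's theorem, $-K_1$ is Hurwitz and

$$
G_{xx}=\sum_l\int_{-\infty}^0e^{K_1t}x_lx_l^\top e^{K_1^\top t}\,dt .
$$

So the signals $Ye^{K_1t}x_l$ on $(-\infty,0]$ satisfy $\dot x=\delta$, end at $x_l$, and have total Gram matrix $YG_{xx}Y^\top$. Restrict them to $[-T_0,0]$, multiply their $x$ components by $\min\{1,t+T_0\}$, and redefine $\delta=\dot x$. By exponential decay, the change in the Gram matrix tends to zero as $T_0\to\infty$.

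The remainder $G-YG_{xx}Y^\top$ equals $\operatorname{diag}(0,G')$, where $G'\succ0$ is the Schur complement of $G_{xx}$. Write $G'$ as a finite sum of terms $bb^\top$ with $b=(b_\delta,b_\rho)$. For each term and a positive integer $j$, use the signal

$$
x(t)=\frac{\sqrt2\sin(2\pi jt)}{2\pi j}\,b_\delta,\qquad(\delta,\rho)(t)=\sqrt2\cos(2\pi jt)\,b
$$

on $[-1,0]$, extended by zero. Its state vanishes at both ends, and its Gram matrix tends to $\operatorname{diag}(0,bb^\top)$ as $j\to\infty$. ∎
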